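\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Cc}{\mathcal C}
\newcommand{\cv}{\le_{\rm c}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Law}{Law}

\title{\Large\bf Optimal calendar arbitrage under price impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When call quotes violate convex order across maturities, a frictionless trader can secure an unbounded profit. In price-impact martingale optimal transport (PIMOT) this profit is finite, and it has been computed for one asset and one period. We determine it, together with a strategy that earns it, for any number of assets and dates and in continuous time. First, we show that European positions are optimally hedged by a delta hedge evaluated at the trader's own execution price, with gamma bounded by the remaining market depth. Second, we identify the largest profit as half the squared Wasserstein distance to the families that increase in convex order. We also prove a Brenier--Strassen theorem for a continuum of marginals in $\R^d$: the least favourable price is a gradient image of a martingale. Finally, we describe the optimal laws for European claims, and the small-impact price of path-dependent claims when the quotes admit arbitrage. With $N$ periods, strategies that ignore inventory can lose a factor of order $N$, and two-date trades a factor of order $N^3$. Both orders are sharp.
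\end{abstract}

\section{Introduction}

Martingale optimal transport (MOT), as developed in \cite{BHP13,GHT14}, starts from the laws $\mu_0,\dots,\mu_N$ that call quotes imply for the prices $X_0,\dots,X_N$. By Strassen's theorem \cite{St65}, these are the marginals of a martingale precisely when they increase in convex order. Such a family is called a \emph{peacock}. If the order fails at date $i$, then for some smooth convex $f$ the delta-hedged calendar spread
\begin{equation}\label{eq:spread}
 f(X_{i+1})-f(X_i)-f'(X_i)(X_{i+1}-X_i)\ge0
\end{equation}
has a negative price. Without frictions it can be scaled at will, so there is no best arbitrage.

Bayraktar, Deng, Huang and Norgilas \cite{BDHN} recently introduced price-impact MOT (PIMOT), in which an order of $q$ shares at date $i$ costs an additional $\kappa_iq^2/2$. Impact leaves the no-arbitrage condition unchanged \cite[Proposition~2.7]{BDHN}, but for square-integrable marginals it makes the largest sure profit finite. For one asset and two dates, they express this profit through a Wasserstein projection \cite[Theorem~3.2(iii)]{BDHN}. We ask: \emph{how large is the best arbitrage across many maturities, and how does one trade it?} The answer cannot be assembled from pairs of maturities, because a single order both closes one position and opens the next.

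The closest earlier results concern two marginals. The Brenier--Strassen theorem of Gozlan and Juillet \cite[Theorem~1.2]{GJ20}, see also \cite{BBP19}, factors optimal barycentric couplings into a $1$-Lipschitz gradient map and a martingale step. Backward and forward projections in convex order are studied by Alfonsi, Corbetta and Jourdain \cite{ACJ20} and by Kim and Ruan \cite{KR24}. The sequel \cite{BDHN2} to \cite{BDHN} extends the factorization to general payoffs at small impact, still for one asset and one period. For many marginals, Gerhold and G\"ul\"um \cite{GG19} characterize the families on the line that lie within a given $\Wc_\infty$ distance of a peacock, which corresponds to a bounded bid--ask spread.

Theorem~\ref{thm:hedge}, our first result, gives the form of the optimal trades. Whenever a portfolio of European payoffs can be hedged at all, it can be hedged by the rule
\[
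 H_i=-\nabla f_{i+1}\bigl(X_i+K_i(H_i-H_{i-1})\bigr),\qquad 0\le\nabla^2f_{i+1}\le\sum_{j>i}K_j^{-1},
\]
where $K_i$ is the impact matrix and the $f_i$ are given by an explicit recursion. This is the hedge in \eqref{eq:spread}, evaluated at the marginal execution price. The bound on its gamma depends neither on the payoffs nor on the size of the position.

Our main results are Theorems~\ref{thm:discrete} and~\ref{thm:continuous}. For any square-integrable family $(\pi_t)$ of laws on $\R^d$, the largest sure profit is attained and equals
\[
 \min_{\nu\text{ peacock}}\ \frac1{2\kappa}\int_0^T\Wc_2(\pi_t,\nu_t)^2\,dt,
\]
written here for continuous trading with constant impact $\kappa$. There are convex functions $\phi_t$ and $f_t$ such that every martingale $M$ with minimizing marginals satisfies
\[
 X_t:=\kappa\nabla\phi_t(M_t)\sim\pi_t,\qquad \int_0^t(X_s-M_s)\,ds=\kappa\nabla f_t(M_t).
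\]
No absolute continuity and no regularity in time are assumed. For finitely many dates the maps $\nabla\phi_i$ are Lipschitz, with sharp constants that do not depend on the marginals. To our knowledge, no such factorization was available for more than two marginals.

Finally, we return to prices. For European claims on several assets and at every level of impact, all optimal laws share one family of Lipschitz maps (Theorem~\ref{thm:european}). As impact vanishes, the price of a path-dependent claim, corrected for the arbitrage profit, converges to a frictionless MOT value for the nearest peacock (Theorem~\ref{thm:limit}). Section~\ref{sec:examples} measures how much simpler strategies lose.

Several ideas in the proofs are borrowed. Iterated envelopes are the usual tool for frictionless pathwise hedging \cite{BN14}. Martingales close to the price appear as dual variables for nonlinear costs in \cite{DS13,GR15}, and Guasoni and R\'asonyi \cite{GR15} observed that such costs make admissibility conditions unnecessary. Our argument for the differentiability of $\phi_t$ adapts one for Wasserstein barycenters \cite{AC11}, the problem obtained by allowing only constant peacocks; see \cite{Pa13} for barycenters of a continuum of laws. The continuous-time strategy is built with the implicit scheme and Minty's argument for monotone operators \cite{Br73}.

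\textbf{Organization of the paper.} Section~\ref{sec:model} recalls the market and states the hedging rule. Section~\ref{sec:peacock} solves the arbitrage problem in discrete and continuous time. Section~\ref{sec:prices} draws the consequences for prices, and Section~\ref{sec:examples} gives examples. All proofs are in Section~\ref{sec:proofs}.

\subsection{Notation}

We write $\Pc_2(\R^d)$ for the laws with finite second moment, $\Wc_p$ for the Wasserstein distances, $\cv$ for convex order, $S_\#\nu$ for an image measure and $\phi^*$ for the Legendre transform. For $u:\R^d\to[-\infty,\infty)$, let $\conv u(m):=\inf\E[u(m+Z)]$, where $Z$ ranges over centered random vectors with finitely many values. When finite, this is the largest convex minorant of $u$.

Given a positive semidefinite matrix $R$, we call $f:\R^d\to\R$ \emph{$R$-smooth} if both $f$ and $m\mapsto\frac12\langle m,Rm\rangle-f(m)$ are convex. Equivalently, $\nabla f$ exists and is Lipschitz, with $0\le\nabla^2f\le R$ almost everywhere.

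Let $\Ic$ be the cone of nondecreasing functions in $L^2(0,1)$. If $\nu,\nu'\in\Pc_2(\R)$ have quantile functions $v,v'$, then $\Wc_2(\nu,\nu')=\|v-v'\|_2$ and
\begin{equation}\label{eq:quantile}
 \nu\cv\nu'\iff\int_0^r(v'-v)\le0\text{ for all $r$, with equality at $1$}\iff\langle h,v'-v\rangle\ge0\text{ for all }h\in\Ic.
\end{equation}

\section{Model and Hedging}\label{sec:model}

\subsection{The market}

We use the market of \cite[Section~2]{BDHN}, with square-integrable marginals throughout. The prices $X=(X_0,\dots,X_N)$ are the coordinates on $\Omega=(\R^d)^{N+1}$. The impact matrices are $K_i=\operatorname{diag}(\kappa_i^1,\dots,\kappa_i^d)$ with $\kappa_i^a>0$. Set
\[
 L_i:=K_i^{-1},\qquad |x|_i^2:=\langle x,L_ix\rangle,\qquad R_i:=\sum_{j=i}^NL_j.
\]
Thus $L_i$ is the depth of the market at date $i$, and $R_i$ is the depth that remains from that date on. A strategy consists of Borel holdings $H_i=h_i(X_0,\dots,X_i)\in\R^d$ with $H_{-1}=H_N=0$. With $\Delta H_i=H_i-H_{i-1}$, its gain and its marginal \emph{execution prices} are
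\[
 G(H):=\sum_{i=0}^{N-1}H_i\cdot(X_{i+1}-X_i)-\frac12\sum_{i=0}^N\langle\Delta H_i,K_i\Delta H_i\rangle,\qquad m_i:=X_i+K_i\Delta H_i.
\]

Calls fix the law $\mu_i^a\in\Pc_2(\R)$ of each $X_i^a$. Let $\Pi(\mu)$ be the set of path laws with these marginals, and let $\mathcal M(\mu)$ consist of the martingale laws among them. Let $\Phi$ be an upper semicontinuous claim of linear growth. Its price $D_\kappa(\Phi)$ is the infimum of $\sum_{i,a}\int\varphi_i^a\,d\mu_i^a$ over continuous $\varphi_i^a$ of linear growth such that $\sum_{i,a}\varphi_i^a(X_i^a)+G(H)\ge\Phi$ on $\Omega$ for some $H$. The admissibility required in \cite{BDHN} follows from this inequality. In particular, $-D_\kappa(0)$ is the supremum of the sure profits. By \cite[Theorem~2.2]{BDHN},
\begin{equation}\label{eq:duality}
 D_\kappa(\Phi)=\max_{\Q\in\Pi(\mu)}\{\E_\Q[\Phi]-I_\kappa(\Q)\},\qquad
 I_\kappa(\Q)=\min_M\frac12\sum_{i=0}^N\E_\Q|M_i-X_i|_i^2.
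\end{equation}
The minimum is over square-integrable $\Q$-martingales in the filtration of $X$, and it has a unique minimizer $M^\Q$.

\subsection{Hedging at the execution price}

Consider a trader who receives $g_i(X_i)$ at each date, where $g_i:\R^d\to(-\infty,\infty]$ is not identically $+\infty$. Define the Moreau envelopes of these payoffs and their frictionless lower values by
\begin{equation}\label{eq:recursion}
 e_i(m):=\inf_x\Bigl\{g_i(x)+\frac12|x-m|_i^2\Bigr\},\qquad f_{N+1}:=0,\qquad f_i:=\conv(e_i+f_{i+1}).
\end{equation}

\begin{theorem}\label{thm:hedge}
Let $c\in\R$. There is a strategy with $\sum_ig_i(X_i)+G(H)\ge c$ on $\Omega$ if and only if $f_0\ge c$. In that case each $f_i$ is $R_i$-smooth, and one such strategy is the unique solution of
\begin{equation}\label{eq:feedback}
 H_{-1}=0,\qquad H_i=-\nabla f_{i+1}\bigl(X_i+K_i(H_i-H_{i-1})\bigr),\qquad0\le i\le N.
\end{equation}
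Its holding $H_i$ is a Lipschitz function of $(X_i,H_{i-1})$.
\end{theorem}

Call $\Phi$ \emph{European} if $\Phi=\sum_i\Phi_i(X_i)$, with each $\Phi_i$ upper semicontinuous and of linear growth. The zero claim and the basket call in \cite[Section~5.2]{BDHN} are examples. Taking $g_i(x)=\sum_a\varphi_i^a(x^a)-\Phi_i(x)$ shows that the dynamic part of any superhedge of such a claim can be replaced by \eqref{eq:feedback}.

\section{The optimal arbitrage and its Brenier--Strassen structure}\label{sec:peacock}

In this section the joint law $\pi_i$ of the vector $X_i$ is given, and a static payoff $\psi_i(X_i)$ costs $\int\psi_i\,d\pi_i$. For $d=1$ this is the market above. Section~\ref{sec:prices} returns to several assets with scalar quotes.

\subsection{Finitely many dates}

Let $\pi_0,\dots,\pi_N\in\Pc_2(\R^d)$, and let $W_i$ be the quadratic Wasserstein distance for the norm $|\cdot|_i$. Set
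\begin{equation}\label{eq:A}
 A(\pi):=\inf_{\nu_0\cv\cdots\cv\nu_N}\frac12\sum_{i=0}^NW_i(\pi_i,\nu_i)^2.
\end{equation}
We call a minimizer a \emph{nearest peacock}.

\begin{theorem}\label{thm:discrete}
There are $R_i$-smooth functions $\phi_i$ such that $S_i:=K_i\nabla\phi_i$ and $\varphi_i(x):=\phi_i^*(L_ix)-\frac12|x|_i^2$ have the following properties.
\begin{enumerate}
\item[\textup{(i)}] A nearest peacock exists. For every nearest peacock $\nu$, the map $S_i$ induces the unique $W_i$-optimal coupling from $\nu_i$ to $\pi_i$. The nearest peacock is unique if $d=1$ or if every $\pi_i$ is absolutely continuous.
\item[\textup{(ii)}] We have $\int\varphi_i\,d\pi_i=0$, and the strategy $H^*$ given by \eqref{eq:recursion}--\eqref{eq:feedback} for $g_i=\varphi_i$ satisfies
\[
 \sum_{i=0}^N\varphi_i(X_i)+G(H^*)\ge A(\pi)\qquad\text{on }\Omega.
\]
No strategy combined with integrable static payoffs of total cost zero guarantees more.
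\item[\textup{(iii)}] For every path law $\Q$ with marginals $\pi_i$,
\begin{equation}\label{eq:gap}
 I_\kappa(\Q)-A(\pi)\ge\frac12\sum_{i=0}^N\E_\Q\bigl|R_i^{-1/2}L_i\bigl(X_i-S_i(M_i^\Q)\bigr)\bigr|^2.
\end{equation}
Among these laws, those with $I_\kappa(\Q)=A(\pi)$ are exactly the laws of $(S_i(M_i))_i$, where $M$ is a martingale whose marginals form a nearest peacock. Along such a process, the execution prices of $H^*$ equal $M$ almost surely.
\end{enumerate}
\end{theorem}

The payoffs $\varphi_i$ need not have linear growth. They may equal $+\infty$ outside a convex set of full $\pi_i$-measure, where options are free.

\begin{remark}[Two dates]
For $N=1$ and $K_i=\kappa_i\mathrm{Id}$, part (iii) gives $X_0=M_0+\kappa_0\nabla f_1(M_0)$ and $\E[X_1\mid X_0]=M_0-\kappa_1\nabla f_1(M_0)$. Since $f_1$ is $\kappa_1^{-1}\mathrm{Id}$-smooth, $\E[X_1\mid X_0]$ is a $1$-Lipschitz function of $X_0$. The contraction in \cite[Theorem~1.2]{GJ20} is thus the one-period case of the gamma bound.
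\end{remark}

\subsection{Continuous trading}

Let $t\mapsto K_t$ be a step function from $[0,T)$ to the positive definite matrices. Define $L_t$, $|\cdot|_t$ and $W_t$ as before, and set $R_t:=\int_t^TL_s\,ds$. A price path is any $x\in L^2([0,T);\R^d)$. A strategy is a family of Borel maps $x\mapsto H_t(x)$, with $H_t(x)$ depending only on $x\mathbf1_{[0,t]}$, such that $t\mapsto H_t(x)$ is absolutely continuous, $\dot H\in L^2$ and $H_0=H_T=0$. With the temporary impact of Almgren and Chriss \cite{AlC01}, its gain and execution price are
\[
 G(H):=-\int_0^T\Bigl(x_t\cdot\dot H_t+\frac12\langle\dot H_t,K_t\dot H_t\rangle\Bigr)dt,\qquad m_t:=x_t+K_t\dot H_t.
\]

A \emph{flow} is a Borel family $(\pi_t)_{t<T}$ in $\Pc_2(\R^d)$ with $\int_0^T\!\int|x|^2\,d\pi_t\,dt<\infty$, and a peacock is a flow that is nondecreasing in convex order. Set
\[
 \mathbf d(\pi,\nu)^2:=\int_0^TW_t(\pi_t,\nu_t)^2\,dt,\qquad A(\pi):=\inf_{\nu\text{ peacock}}\frac12\mathbf d(\pi,\nu)^2.
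\]
For a peacock and $s<t$, a martingale coupling gives $\Wc_2(\nu_s,\nu_t)^2\le\int|x|^2\,d(\nu_t-\nu_s)$. Hence $\nu$ becomes right-continuous after a change at countably many times. Every right-continuous peacock on $\R^d$ is the family of marginals of a c\`adl\`ag martingale, by Hirsch and Roynette \cite{HR13}, following Kellerer \cite{Ke72}.

\begin{theorem}\label{thm:continuous}
Let $\pi$ be a flow. There are finite convex functions $\phi_t$ and $R_t$-smooth functions $f_t$, jointly Borel, such that $S_t:=K_t\nabla\phi_t$ and $\varphi_t(x):=\phi_t^*(L_tx)-\frac12|x|_t^2$ have the following properties.
\begin{enumerate}
\item[\textup{(i)}] A nearest peacock exists. For every nearest peacock $\nu$ and almost every $t$, the function $\phi_t$ is differentiable $\nu_t$-a.e., and $S_t$ induces the unique $W_t$-optimal coupling from $\nu_t$ to $\pi_t$. Up to null sets of times, $\nu$ is unique if $d=1$ or if almost every $\pi_t$ is absolutely continuous.
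\item[\textup{(ii)}] For every path $x$, the equation
\begin{equation}\label{eq:ode}
 H_0=0,\qquad H_t=-\nabla f_t(x_t+K_t\dot H_t)\quad\text{for a.e. }t
\end{equation}
has a unique absolutely continuous solution with $\dot H\in L^2$. These solutions form a strategy $H^*$. Moreover, $\int\varphi_t\,d\pi_t=0$ for almost every $t$, and
\begin{equation}\label{eq:profit}
 \int_0^T\varphi_t(x_t)\,dt+G(H^*)\ge A(\pi)\qquad\text{for every path }x.
\end{equation}
\item[\textup{(iii)}] Let $\psi\in L^1(\pi_t(dx)\,dt)$ have integral zero. If a strategy satisfies $\int_0^T\psi_t(x_t)\,dt+G(H)\ge c$ on every path along which $\psi$ is integrable, then $c\le A(\pi)$.
\item[\textup{(iv)}] Let $\nu$ be a nearest peacock, $M$ a c\`adl\`ag martingale with $M_t\sim\nu_t$ for almost every $t$, and $X_t:=S_t(M_t)$. Then, almost surely,
\[
 \int_0^tL_s(X_s-M_s)\,ds=\nabla f_t(M_t)\quad\text{for a.e. }t,\qquad\int_0^TL_s(X_s-M_s)\,ds=0.
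\]
\end{enumerate}
\end{theorem}

Although \eqref{eq:ode} is solved forward from time zero, its solution liquidates the position by time $T$ on every path.

\section{Optimal laws and the small-impact limit}\label{sec:prices}

We return to the market of Section~\ref{sec:model}. For one asset and one period, all optimal laws have the same drift \cite[Theorem~3.2(i)]{BDHN}. The next result is a counterpart for European claims, with any $N$, $d$ and $\kappa$.

\begin{theorem}\label{thm:european}
Let $\Phi=\sum_i\Phi_i(X_i)$ be European. Then
\begin{equation}\label{eq:european}
 D_\kappa(\Phi)=\max_\pi\Bigl\{\sum_{i=0}^N\int\Phi_i\,d\pi_i-A(\pi)\Bigr\},
\end{equation}
where each $\pi_i$ ranges over the couplings of $\mu_i^1,\dots,\mu_i^d$. There is a single family of $R_i$-smooth functions $\phi_i$ such that $X_i=K_i\nabla\phi_i(M_i^\Q)$ $\Q$-a.s.\ for every $i$ and every maximizer $\Q$ in \eqref{eq:duality}.
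\end{theorem}

When the quotes admit arbitrage, $D_{\varepsilon\kappa}(\Phi)\to-\infty$ as $\varepsilon\downarrow0$, and the weak limit points of optimal laws minimize $I_\kappa$ on $\Pi(\mu)$ \cite[Theorem~4.2(ii)]{BDHN}. We can now identify these minimizers. Apply Theorem~\ref{thm:discrete} to each asset $a$ separately. This gives a value $A^a$, a unique nearest peacock $(\nu_i^a)_i$, and nondecreasing Lipschitz maps $S_i^a$. Define $S:\Omega\to\Omega$ by $S(x):=(S_i^a(x_i^a))_{i,a}$.

\begin{theorem}\label{thm:limit}
We have $-D_\kappa(0)=\sum_aA^a$. The minimizers of $I_\kappa$ on $\Pi(\mu)$ are exactly the laws $S_\#\mathbb P$ with $\mathbb P\in\mathcal M(\nu)$. For every upper semicontinuous $\Phi:\Omega\to\R$ of linear growth,
\[
 D_{\varepsilon\kappa}(\Phi)=-\frac1\varepsilon\sum_{a=1}^dA^a+\max_{\mathbb P\in\mathcal M(\nu)}\E_{\mathbb P}[\Phi\circ S]+o(1),\qquad\varepsilon\downarrow0.
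\]
\end{theorem}

\section{Examples}\label{sec:examples}

Throughout this section $d=1$.

\begin{example}[Scale families]\label{ex:scale}
Let $\mu_i=\Law(\sigma_iZ)$, where $\sigma_i\ge0$ and $Z$ is centered with unit variance. For a peacock $\nu$, the numbers $s_i=(\int x^2\,d\nu_i)^{1/2}$ are nondecreasing and $\Wc_2(\mu_i,\nu_i)\ge|\sigma_i-s_i|$. Equality holds for the peacock $\Law(s_iZ)$. Hence the nearest peacock is $\Law(\hat\sigma_iZ)$, where $\hat\sigma$ is the isotonic regression of $\sigma$ with weights $L_i$.

Take $Z$ Gaussian and $\sigma_j=\mathbf1_{\{j=i\}}$. Then $\hat\sigma_j=(L_i/R_i)\mathbf1_{\{j\ge i\}}$, so $S_i(m)=K_iR_im$. By Theorem~\ref{thm:discrete}(iii), $H_j^*=-R_{j+1}M_j$ for $j\ge i$. Thus $\phi_i''=R_i$ and $f_{j+1}''=R_{j+1}$, and both smoothness bounds are attained.
\end{example}

\subsection{The cost of simpler strategies}

Here all $\kappa_i$ are equal. Let $A_2(\mu):=\max_{i<j}A(\mu_i,\mu_j)$ be the best profit from a trade that uses only two dates.

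\begin{proposition}\label{prop:pairs}
We have $A(\mu)\le2N^3A_2(\mu)$. For every $N$ there are compactly supported marginals with a common mean such that $A(\mu)\ge2^{-11}N^3A_2(\mu)>0$.
\end{proposition}

Thus even the sum of the profits over all pairs of dates, each given the full depth of the market, can fall short by a factor of order $N$.

Next, let $A_{\rm mem}(\mu)$ be the supremum of the profits guaranteed by integrable static payoffs of total cost zero and memoryless holdings $H_i=h_i(X_i)$, as in \eqref{eq:spread}.

\begin{proposition}\label{prop:memory}
We have $A_{\rm mem}(\mu)\ge A(\mu)/(2N+2)$. For every odd $N$ there are marginals with $A(\mu)>0$ and $A_{\rm mem}(\mu)\le4A(\mu)/(N+1)$.
\end{proposition}

\subsection{Exchanging maturity and quantile level}

In continuous time the profit obeys a conservation law. Take $T=K_t=1$, let $q(t,\cdot)$ be the quantile function of $\pi_t$, and let $U$ be uniform on $(0,1)$.

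\begin{proposition}\label{prop:transpose}
Suppose that $q$ is nonincreasing in $t$, and set $\pi_t^\top:=\Law(q(U,t))$. Then
\[
 A(\pi)+A(\pi^\top)=\frac12\operatorname{Var}\Bigl(\int_0^1\pi_t\,dt\Bigr).
\]
\end{proposition}

For example, let $\pi_t=t\delta_0+(1-t)\delta_1$. Then $\pi_t^\top$ is the image of $\pi_t$ under $x\mapsto1-x$, so $A(\pi)=A(\pi^\top)=1/16$.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:model}}

Sum by parts and complete the square. For every strategy, every price path $x$ and every $z\in\Omega$, this gives
\begin{equation}\label{eq:identity}
 G(H)=\sum_{i=0}^{N-1}H_i\cdot(z_{i+1}-z_i)+\frac12\sum_{i=0}^N|z_i-x_i|_i^2-\frac12\sum_{i=0}^N|z_i-m_i|_i^2.
\end{equation}
In particular, $G(H)=\frac12\sum_i(|x_i|_i^2-|m_i|_i^2)$. This identity and the next lemma hold for arbitrary positive definite $K_i$.

\begin{lemma}\label{lem:telescope}
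Let $e_i$ be real functions and $f_i$ differentiable convex functions with $f_{N+1}=0$ and $f_i\le e_i+f_{i+1}$. Then \eqref{eq:feedback} has a unique solution. It is a strategy, $H_i$ is Lipschitz in $(x_i,H_{i-1})$, and on every path
\[
 f_0(m_0)\le\sum_{i=0}^N\Bigl(e_i(m_i)-\frac12|m_i-x_i|_i^2\Bigr)+G(H).
\]
\end{lemma}

\begin{proof}
Since $H_i=H_{i-1}+L_i(m_i-x_i)$, equation \eqref{eq:feedback} reads $L_im_i+\nabla f_{i+1}(m_i)=L_ix_i-H_{i-1}$. The left side is the gradient of a strongly convex function, so it is a bijection with Lipschitz inverse. Also $H_N=0$, because $f_{N+1}=0$. By convexity,
\[
 \sum_{i=0}^Ne_i(m_i)\ge f_0(m_0)+\sum_{i<N}\bigl(f_{i+1}(m_{i+1})-f_{i+1}(m_i)\bigr)\ge f_0(m_0)-\sum_{i<N}H_i\cdot(m_{i+1}-m_i).
\]
Now apply \eqref{eq:identity} with $z=m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hedge}]
Backward induction, conditioning on $Z_i$, gives
\begin{equation}\label{eq:dp}
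 f_i(m)=\inf_Z\E\sum_{j=i}^Ne_j(m+Z_j),
\end{equation}
where $(Z_j)_{j\ge i}$ ranges over centered martingales with finitely many values.

Suppose that $H$ guarantees $c$. Let $M$ be a martingale with finitely many values, and let $\xi_i$ map into $\{g_i<\infty\}$. Along the prices $x_i=\xi_i(M_i)$, the holdings are adapted to the filtration of $M$. Taking expectations in \eqref{eq:identity} with $z=M$ yields
\[
 c\le\E\sum_i\Bigl(g_i(\xi_i(M_i))+\frac12|\xi_i(M_i)-M_i|_i^2\Bigr).
\]
The infimum over the $\xi_i$ gives $c\le\E\sum_ie_i(M_i)$. Hence $f_0\ge c$.

Conversely, suppose that $f_0\ge c$. Since $f_0\le e_0+\dots+e_{i-1}+f_i$ and no term equals $+\infty$, all $e_i$ and $f_i$ are finite. Each $\frac12|\cdot|_j^2-e_j$ is a supremum of affine functions. By \eqref{eq:dp}, $\frac12\langle m,R_im\rangle-f_i(m)$ is then a supremum of convex functions, so $f_i$ is $R_i$-smooth. Lemma~\ref{lem:telescope} and the inequality $e_i(m)-\frac12|m-x|_i^2\le g_i(x)$ finish the proof.
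\end{proof}

\subsection{Proofs for Section~\ref{sec:peacock}}

We work in continuous time and deduce Theorem~\ref{thm:discrete} at the end. Fix a flow $\pi$, and write $A=A(\pi)$ and $b_t(m):=\frac12\int|y-m|_t^2\,\pi_t(dy)$.

\subsubsection{Existence of potentials}

Call a Borel function $e:[0,T)\times\R^d\to\R$ a \emph{potential} for $\pi$ if $\phi_t:=\frac12|\cdot|_t^2-e_t$ is convex for every $t$, and
\begin{align}
 \int e_t\,d\rho&\le\frac12W_t(\pi_t,\rho)^2&&\text{for every $t$ and every finitely supported law $\rho$},\label{eq:P1}\\
 \int_0^T\!\!\int e_t\,d\nu_t\,dt&\ge A&&\text{for every peacock }\nu.\label{eq:P2}
\end{align}
Taking $\rho=\delta_m$ gives $e_t\le b_t$. The integral in \eqref{eq:P2} is therefore well defined, and \eqref{eq:P2} makes it absolutely convergent. In particular, $t\mapsto e_t(m)$ is integrable for each $m$.

\begin{lemma}\label{lem:potential}
Every flow has a potential.
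\end{lemma}

\begin{proof}
\emph{Step 1.} Suppose that $\pi_t=\pi_k$ and $K_t=K_k$ on the intervals $J_k$ of a finite partition, and that $\pi_k$ has finite support $F_k$. For laws $w_k$ on $F_k$, let $w$ denote the corresponding step flow. Squared Wasserstein distances are jointly convex under mixtures, and mixtures of peacocks are peacocks. Thus $w\mapsto A(w)$ is a finite convex function on a product of simplices, with $\pi$ in the relative interior. A subgradient at $\pi$ gives functions $g_k:F_k\to\R$, normalized by $\int g_k\,d\pi_k=0$, such that
\[
 A(w)+\sum_k|J_k|\int g_k\,dw_k\ge A\qquad\text{for all }w.
\]
For $t\in J_k$ put $e_t(m):=\min_{x\in F_k}\{g_k(x)+\frac12|x-m|_t^2\}$, and let $\xi_k(m)$ be a Borel minimizer. Then $\phi_t$ is convex, and integration against an optimal coupling gives \eqref{eq:P1}.

Given a peacock $\nu$, its time averages $\bar\nu_k$ over the $J_k$ form a step peacock $\bar\nu$. With $w_k:=(\xi_k)_\#\bar\nu_k$,
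\[
 \int_0^T\!\!\int e_t\,d\nu_t\,dt\ge\sum_k|J_k|\int g_k\,dw_k+\frac12\mathbf d(w,\bar\nu)^2\ge A.
\]

\emph{Step 2.} Finitely supported laws are dense in the separable space $\Pc_2(\R^d)$, and Borel sets of times can be approximated in measure by finite unions of intervals. Hence there are flows $\pi^n$ as in Step~1 with $\mathbf d(\pi^n,\pi)\to0$ and $W_t(\pi^n_t,\pi_t)\to0$ for almost every $t$. Since $\sqrt{2A(\cdot)}$ is the distance to a set, $A(\pi^n)\to A$.

Let $e^n$ be a potential for $\pi^n$, define $b^n$ from $\pi^n$, and set $\theta^n:=b^n-e^n$. Each $\theta_t^n$ is nonnegative and convex. Condition \eqref{eq:P2} for the constant peacock $\delta_m$ gives
\[
 \int_0^T\theta_t^n(m)\,dt\le\int_0^Tb_t^n(m)\,dt\le C(1+|m|^2).
\]
Enumerate the rational points of $\R^d$ as $(y_j)$. Then $(\theta^n)$ is bounded in $L^1$ of the finite measure $dt\otimes\sum_j2^{-j}(1+|y_j|^2)^{-1}\delta_{y_j}$. By Koml\'os' theorem \cite{Ko67}, the Ces\`aro means of a subsequence converge to a finite limit for almost every $t$ and every $y_j$. For these $t$, they converge on all of $\R^d$ to a finite convex function $\theta_t$ \cite[Theorem~10.8]{Ro70}.

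Set $e_t:=b_t-\theta_t$, and $e_t:=0$ on the exceptional null set of times. Off that set $e_t$ is the pointwise Ces\`aro limit of $e_t^n$, so \eqref{eq:P1} and the convexity of $\phi_t$ pass to the limit. For a peacock $\nu$, Minkowski's inequality shows that $\iint b_t^n\,d\nu_t\,dt\to\iint b_t\,d\nu_t\,dt$. Fatou's lemma and \eqref{eq:P2} for $e^n$ now give $\iint\theta_t\,d\nu_t\,dt\le\iint b_t\,d\nu_t\,dt-A$, which is \eqref{eq:P2}.
\end{proof}

\subsubsection{The transport maps}

For a potential $e$, the payoffs in Theorem~\ref{thm:continuous} are
\begin{equation}\label{eq:static}
 \varphi_t(x)=\phi_t^*(L_tx)-\frac12|x|_t^2=\sup_m\Bigl\{e_t(m)-\frac12|x-m|_t^2\Bigr\}\ge e_t(0)-\frac12|x|_t^2.
\end{equation}
The supremum can be restricted to rational $m$, so $\varphi$ is Borel. By the lower bound, $\int_0^T\varphi_t(x_t)\,dt\in(-\infty,\infty]$ is defined for every path.

\begin{lemma}\label{lem:maps}
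For every potential, Theorem~\ref{thm:continuous}\textup{(i)} holds, $\varphi\in L^1(\pi_t(dx)\,dt)$, and $\int\varphi_t\,d\pi_t=0$ for almost every $t$.
\end{lemma}

\begin{proof}
\emph{Step 1: existence.} Let $(\nu^n)$ be a minimizing sequence. Second moments are nondecreasing in $t$ with bounded time integrals, so $\int|x|^2\,d\nu_t^n\le C/(T-t)$. Hence $(\nu_t^n)_n$ is relatively compact for $\Wc_1$. By Helly's theorem, along a subsequence the nondecreasing functions $t\mapsto\int(a\cdot x-k)^+\,d\nu_t^n$ converge at every $t$, for all rational $a$ and $k$. These integrals determine a law, so $\nu_t^n$ converges in $\Wc_1$ to some $\nu_t$ for every $t$. Convex order is preserved by this convergence. Lower semicontinuity of $W_t$ and Fatou's lemma show that $\nu$ is a nearest peacock.

\emph{Step 2: optimal couplings.} Restrict the supremum in \eqref{eq:static} to a finite set, and let $\xi(x)$ be a Borel maximizer. By \eqref{eq:P1} with $\rho=\xi_\#\pi_t$, the restricted supremum has nonpositive $\pi_t$-integral. Monotone convergence gives $\int\varphi_t\,d\pi_t\le0$, and integrability follows from \eqref{eq:static}.

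Let $\nu$ be any nearest peacock. For almost every $t$,
\[
 \int e_t\,d\nu_t\le\int\varphi_t\,d\pi_t+\frac12W_t(\pi_t,\nu_t)^2\le\frac12W_t(\pi_t,\nu_t)^2.
\]
The time integral of the left side is at least $A$, and that of the right side equals $A$. So both inequalities are equalities for almost every $t$. For such $t$ we have $\int\varphi_t\,d\pi_t=0$, and every optimal coupling is concentrated on the zero set of
\begin{equation}\label{eq:fenchel}
 \varphi_t(x)+\frac12|x-m|_t^2-e_t(m)=\phi_t(m)+\phi_t^*(L_tx)-\langle L_tx,m\rangle\ge0,
\end{equation}
that is, on $\{L_tx\in\partial\phi_t(m)\}$.

\emph{Step 3: differentiability.} Translates of $\nu$ are peacocks, and $\nu$ gives equality in \eqref{eq:P2}. Therefore, for every $z\in\R^d$,
\[
 \int_0^T\!\!\int\bigl(\phi_t(m+z)+\phi_t(m-z)-2\phi_t(m)\bigr)\,\nu_t(dm)\,dt\le\langle z,R_0z\rangle.
\]
Let $z$ be $h$ times a coordinate vector, with $h>0$. By convexity, the integrand is at least $h$ times the difference between the right and left partial derivatives of $\phi_t$ at $m$. Divide by $h$ and let $h\downarrow0$. It follows that all partial derivatives exist $\nu_t(dm)\,dt$-a.e., which for a convex function implies differentiability \cite[Theorem~25.2]{Ro70}. By Step~2, every optimal coupling is induced by $S_t$.

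\emph{Step 4: uniqueness.} If $\pi_t$ is absolutely continuous, then $\phi_t^*$ is differentiable at $L_tx$ for $\pi_t$-a.e.\ $x$. Step~2 then identifies $\nu_t$ as the image of $\pi_t$ under $x\mapsto\nabla\phi_t^*(L_tx)$. If $d=1$, averaging the quantile functions of two peacocks gives a peacock by \eqref{eq:quantile}, and the objective is strictly convex in the quantile functions.
\end{proof}

\subsubsection{The feedback equation}

Given a potential, define for $0\le t\le T$
\[
 f_t(m):=\inf_\zeta\int_t^T\!\!\int e_s(m+z)\,\zeta_s(dz)\,ds,
\]
where $\zeta$ ranges over centered peacocks. Replacing $\zeta_r$ by $\delta_0$ for $r<t$ gives another centered peacock. Together with \eqref{eq:P2}, this yields
\begin{equation}\label{eq:value}
 f_0\ge A,\qquad f_T=0,\qquad f_s\le\int_s^te_r\,dr+f_t\quad(s\le t).
\end{equation}
Hence $\sup_t|f_t(m)|<\infty$ for each $m$. Mixing peacocks with different means shows that $f_t$ is convex. Moreover,
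\[
 \frac12\langle m,R_tm\rangle-f_t(m)=\sup_\zeta\int_t^T\!\!\int\Bigl(\phi_s(m+z)-\frac12|z|_s^2\Bigr)\zeta_s(dz)\,ds
\]
is convex in $m$, so $f_t$ is $R_t$-smooth.

Convexity and the bound on $f_t$ give $\sup_t|\nabla f_t(y)|<\infty$ for each $y$. By \eqref{eq:value}, $t\mapsto f_t(y)+\int_0^te_r(y)\,dr$ is nondecreasing. Thus, for $t$ outside a countable set, $f_s(y)\to f_t(y)$ as $s\to t$ for all rational $y$. For these $t$ we have $\nabla f_s\to\nabla f_t$ pointwise \cite[Theorems~10.8 and~25.7]{Ro70}.

The analogue of \eqref{eq:identity} is, for every $z\in L^2$,
\begin{equation}\label{eq:identity-c}
 G(H)=-\int_0^Tz_t\cdot\dot H_t\,dt+\frac12\int_0^T|z_t-x_t|_t^2\,dt-\frac12\int_0^T|z_t-m_t|_t^2\,dt.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:continuous}]
Take a potential from Lemma~\ref{lem:potential}. Part (i) and the cost of $\varphi$ are given by Lemma~\ref{lem:maps}.

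\emph{Step 1: a solution of \eqref{eq:ode}.} Fix a path $x$. Take partitions with mesh tending to zero, on whose cells $J_k=[t_k,t_{k+1})$ the function $K$ is constant. By \eqref{eq:value}, Lemma~\ref{lem:telescope} applies with depths $\int_{J_k}L_t\,dt$, functions $\int_{J_k}e_t\,dt$ and $f_{t_k}$, and the cell averages of $x$ as prices.

For the $n$th partition, let $m^n$ be the step function formed by the resulting execution prices. Put $H_t^n:=\int_0^tL_s(m_s^n-x_s)\,ds$, and $\tau_n(t):=t_{k+1}$ for $t\in J_k$. Then
\begin{equation}\label{eq:scheme}
 H^n_{\tau_n(t)}=-\nabla f_{\tau_n(t)}(m_t^n),\qquad H_T^n=0,
\end{equation}
and the lemma gives
\begin{equation}\label{eq:energy}
 A\le\int_0^T\Bigl(e_t(m_t^n)-\frac12|m_t^n-x_t|_t^2+\frac12|x_t|_t^2-\frac12|m_t^n|_t^2\Bigr)dt.
\end{equation}
Here we replaced the cell averages by $x_t$, which is allowed because the integrand is affine in $x_t$, with a slope that is constant on each cell.

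Let $\bar\pi_t$ be the mean of $\pi_t$. Since $e_t\le b_t$, the integrand in \eqref{eq:energy} is at most
\[
 b_t(0)+\langle L_t(x_t-\bar\pi_t),m_t^n\rangle-\frac12|m_t^n|_t^2.
\]
So $(m^n)$ is bounded in $L^2$, and a subsequence converges weakly to some $m$. The functions $H^n$ are equicontinuous, hence converge uniformly to $H_t:=\int_0^tL_s(m_s-x_s)\,ds$, and $H_T=0$. The first two terms in \eqref{eq:energy} sum to at most $\varphi_t(x_t)$. Weak lower semicontinuity of the norm and \eqref{eq:identity-c} with $z=0$ now give \eqref{eq:profit} for $H$.

For every $y$, \eqref{eq:scheme} and the monotonicity of gradients of convex functions give
\[
 \bigl\langle m_t^n-y,\,-H^n_{\tau_n(t)}-\nabla f_{\tau_n(t)}(y)\bigr\rangle\ge0.
\]
The second factor is uniformly bounded and converges for almost every $t$, hence converges in $L^2$. Integrate over an arbitrary Borel set and pass to the limit. For almost every $t$, we obtain $\langle m_t-y,-H_t-\nabla f_t(y)\rangle\ge0$ for all rational $y$, and by continuity for all $y$. Taking $y=m_t-hz$ and letting $h\downarrow0$ gives $\langle z,-H_t-\nabla f_t(m_t)\rangle\ge0$ for every $z$. This is \eqref{eq:ode}.

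\emph{Step 2: uniqueness and adaptedness.} Let $H,H'$ solve \eqref{eq:ode} for paths $x,x'$, and set $D:=H-H'$. Monotonicity gives $\langle D_t,x_t-x_t'+K_t\dot D_t\rangle\le0$. On each interval where $K$ is constant, the derivative of $\langle D_t,K_tD_t\rangle^{1/2}$ is therefore at most $C|x_t-x'_t|$ almost everywhere. There are finitely many such intervals, so
\[
 |H_t-H_t'|\le C\int_0^t|x_s-x_s'|\,ds,
\]
with $C$ depending only on $K$. Thus the solution is unique, continuous in $x$ and non-anticipative. This proves (ii).

\emph{Step 3: optimality.} Let $(\psi,H,c)$ be as in (iii) and $M,X$ as in (iv). By (i), $X_t\sim\pi_t$ for almost every $t$. So, almost surely, $X$ is a path along which $\psi$ is integrable. By \eqref{eq:identity-c} with $z=0$,
\[
 \frac12\int_0^T|m_t|_t^2\,dt\le\int_0^T\Bigl(\psi_t(X_t)+\frac12|X_t|_t^2\Bigr)dt-c.
\]
Hence $\E\int_0^T|\dot H_t|^2\,dt<\infty$. The left derivative of $H$ is adapted, so $\E\int_0^tM_s\cdot\dot H_s\,ds=\E[M_t\cdot H_t]$ for $t<T$. Since $H_T=0$ and $\E|M_t|^2$ is nondecreasing,
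\[
 |\E[M_t\cdot H_t]|^2\le\E\int_t^T|M_s|^2\,ds\ \E\int_t^T|\dot H_s|^2\,ds\longrightarrow0\qquad(t\uparrow T).
\]
Taking expectations in \eqref{eq:identity-c} with $z=M$ therefore gives
\[
 c\le\E[G(H)]=A-\frac12\E\int_0^T|M_t-m_t|_t^2\,dt.
\]
This proves (iii). For $(\psi,H,c)=(\varphi,H^*,A)$ it gives $m=M$ almost everywhere. Then $H^*_t=\int_0^tL_s(M_s-X_s)\,ds$, and (iv) follows from \eqref{eq:ode} and $H_T^*=0$.
\end{proof}

\subsubsection{Finitely many dates}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
Take $T=N+1$, with $\pi_t=\pi_i$ and $K_t=K_i$ on $[i,i+1)$. Averaging a peacock over these intervals gives a step peacock that is no farther from $\pi$, by convexity of $W_i^2$. So the two definitions of $A$ agree, \eqref{eq:A} is attained, and its minimizers are also nearest peacocks in continuous time.

We first smooth the potential. Let $\tilde e$ be a potential with value functions $\tilde f_t$, and put $\bar e_i:=\int_i^{i+1}\tilde e_t\,dt$. Define
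\[
 \chi_i:=\frac12|\cdot|_i^2+\tilde f_{i+1}-\tilde f_i,\qquad\phi_i:=\conv\chi_i,\qquad e_i:=\frac12|\cdot|_i^2-\phi_i.
\]
By \eqref{eq:value}, $\chi_i$ dominates the convex function $\frac12|\cdot|_i^2-\bar e_i$. Hence $\phi_i$ is finite and
\begin{equation}\label{eq:sandwich}
 \tilde f_i-\tilde f_{i+1}\le e_i\le\bar e_i.
\end{equation}
The function $\frac12\langle m,R_im\rangle-\chi_i(m)$ is convex. So is $\frac12\langle m,R_im\rangle-\E[\chi_i(m+Z)]$ for each centered $Z$ with finitely many values. Taking the supremum over $Z$ shows that $\phi_i$ is $R_i$-smooth.

The upper bound in \eqref{eq:sandwich} gives \eqref{eq:P1} for $e_i$. The lower bound gives, for $\nu_0\cv\cdots\cv\nu_N$ in $\Pc_2(\R^d)$,
\begin{equation}\label{eq:chain}
 \sum_{i=0}^N\int e_i\,d\nu_i\ge\int\tilde f_0\,d\nu_0+\sum_{i=1}^N\int\tilde f_i\,d(\nu_i-\nu_{i-1})\ge A.
\end{equation}
Applied to interval averages, this is \eqref{eq:P2}. So the step function $e$ is a potential, and Lemma~\ref{lem:maps} yields (i) and $\int\varphi_i\,d\pi_i=0$.

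(ii) Since $\phi_i^{**}=\phi_i$, the Moreau envelope of $\varphi_i$ is $e_i$. By \eqref{eq:sandwich} and backward induction, the functions in \eqref{eq:recursion} satisfy $f_i\ge\tilde f_i$. Thus $f_0\ge A$, and Theorem~\ref{thm:hedge} gives the pathwise inequality.

Suppose that integrable payoffs of total cost zero and a strategy $H$ guarantee $c$. Let $M$ be a martingale whose marginals form a nearest peacock, and let $X_i=S_i(M_i)$. By \eqref{eq:identity} with $z=0$, the execution prices, and hence the holdings, are square integrable. With $z=M$ we obtain $c\le A-\frac12\sum_i\E|M_i-m_i|_i^2$. This proves optimality, and also the last assertion of (iii).

(iii) Write $M=M^\Q$. By \eqref{eq:duality}, \eqref{eq:chain} and \eqref{eq:fenchel},
\[
 I_\kappa(\Q)-A\ge\sum_i\E_\Q\bigl[\phi_i(M_i)+\phi_i^*(L_iX_i)-\langle L_iX_i,M_i\rangle\bigr].
\]
Smoothness gives $\phi_i^*(p)\ge\langle p,m+z\rangle-\phi_i(m)-\langle\nabla\phi_i(m),z\rangle-\frac12\langle z,R_iz\rangle$. Maximizing over $z$ yields \eqref{eq:gap}. If $I_\kappa(\Q)=A$, then $X_i=S_i(M_i)$, and the marginals of $M$ attain \eqref{eq:A}.

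Conversely, let $X_i=S_i(M_i)$ for a martingale whose marginals form a nearest peacock. The process $\E[M_i\mid X_0,\dots,X_i]$ is a martingale in the filtration of $X$. By \eqref{eq:duality} and Jensen's inequality, $I_\kappa(\Law X)\le\frac12\sum_i\E|M_i-X_i|_i^2=A$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:prices}}

\begin{proof}[Proof of Theorem~\ref{thm:european}]
The expected payoff depends only on the joint laws $\pi_i$. Minimizing the penalty for fixed $\pi$ by Theorem~\ref{thm:discrete}(iii) turns \eqref{eq:duality} into \eqref{eq:european}.

Consider the set of laws of $(X,M^\Q)$ under maximizers $\Q$. Their second moments are uniformly bounded, because $I_\kappa(\Q)\le\frac12\sum_i\E_\Q|X_i|_i^2$. Choose a weakly dense sequence $(\Gamma_k)_{k\ge1}$ in this set, and put $\Gamma:=\sum_k2^{-k}\Gamma_k$. Let $\pi_i$ and $\nu_i$ be the laws of $X_i$ and $M_i$ under $\Gamma$. Then $\nu$ is a peacock, and by \eqref{eq:european},
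\[
 \frac12\sum_i\E_\Gamma|M_i-X_i|_i^2=\sum_i\int\Phi_i\,d\pi_i-D_\kappa(\Phi)\le A(\pi).
\]
So $\nu$ is a nearest peacock to $\pi$, and each pair $(M_i,X_i)$ is optimally coupled. By Theorem~\ref{thm:discrete}(i), $\Gamma$ is concentrated on the closed set $\{X_i=S_i(M_i)\text{ for all }i\}$. The same then holds for every $\Gamma_k$ and for every weak limit of these laws.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $\Q\in\Pi(\mu)$ and $M=M^\Q$. Each coordinate $M^a$ is a martingale, so
\[
 I_\kappa(\Q)=\sum_a\sum_i\frac{\E_\Q|M_i^a-X_i^a|^2}{2\kappa_i^a}\ge\sum_aA^a.
\]
If equality holds, Theorem~\ref{thm:discrete}(i) gives $M_i^a\sim\nu_i^a$ and $X=S(M)$. Conversely, $\mathcal M(\nu)$ contains products of scalar martingale laws and is therefore nonempty. For $\mathbb P\in\mathcal M(\nu)$ we have $S_\#\mathbb P\in\Pi(\mu)$, and conditioning as in the proof of Theorem~\ref{thm:discrete}(iii) gives $I_\kappa(S_\#\mathbb P)\le\sum_aA^a$. This proves the first two assertions.

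The set $\Pi(\mu)$ is weakly compact, and $\Q\mapsto\E_\Q[\Phi]$ is upper semicontinuous on it \cite[Lemma~6.2]{BDHN}. Let $m_*$ be its maximum over the compact set $\{S_\#\mathbb P:\mathbb P\in\mathcal M(\nu)\}$. Since $I_{\varepsilon\kappa}=I_\kappa/\varepsilon$, an optimal law $\Q_\varepsilon$ satisfies
\[
 m_*\le D_{\varepsilon\kappa}(\Phi)+\frac1\varepsilon\sum_aA^a\le\E_{\Q_\varepsilon}[\Phi],
\]
as in the proof of \cite[Theorem~4.2(ii)]{BDHN}. By that theorem, every limit point of $\Q_\varepsilon$ minimizes $I_\kappa$. Hence $\limsup_{\varepsilon\downarrow0}\E_{\Q_\varepsilon}[\Phi]\le m_*$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:examples}}

In the first two proofs we may take $\kappa_i=1$, since all profits scale as $1/\kappa$.

\begin{proof}[Proof of Proposition~\ref{prop:pairs}]
Let $\beta_i=\E_\Q[X_{i+1}-X_i\mid X_0,\dots,X_i]$. By \cite[Propositions~3.1 and~4.1(ii)]{BDHN}, the penalty equals $\frac14\E\beta_0^2$ for two dates, and it is at most $\frac12N^2\sum_{i<N}\E\beta_i^2$ in general. Compose optimal two-date couplings into a Markov law. Then $\E\beta_i^2=4A(\mu_i,\mu_{i+1})$, which gives $A\le2N^3A_2$.

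For the example, index quantile functions by $u\in(-\frac12,\frac12)$. Set $\omega:=8\pi N$ and
\[
 s(u):=\omega^{-1}\sin(\omega|u|)\mathbf1_{\{|u|\le1/4\}},\qquad q_i(u):=u+(-1)^is(u).
\]
Since $s$ is $1$-Lipschitz, $q_i$ is the quantile function of a law $\mu_i$. We have $\langle u,s\rangle=0$ and $\|s\|_2^2=1/(4\omega^2)$. The primitive of $s$ vanishes outside $[-\frac14,\frac14]$ and is bounded by $2\omega^{-2}$.

Let $r:=16\omega^{-2}(\mathbf1_{\{u>1/4\}}-\mathbf1_{\{u<-1/4\}})$. Its primitive is nonpositive and equals $-4\omega^{-2}$ on $[-\frac14,\frac14]$. By \eqref{eq:quantile}, the law with quantile function $q_j+r$ dominates every $\mu_i$. Therefore $A_2\le\frac12\|r\|_2^2=64\omega^{-4}$.

Now put $a_i:=\min(i+1,N-i)$ and $p_i:=a_iq_i$ for $-1\le i\le N$. These functions are nondecreasing, and $p_{-1}=p_N=0$. Let $v_i$ be the quantile functions of the nearest peacock. Then $\sum_i\langle p_i-p_{i-1},v_i\rangle\le0$ by \eqref{eq:quantile}, so
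\[
 \sum_{i=0}^N\langle p_i-p_{i-1},q_i-v_i\rangle\ge\sum_{i=0}^{N-1}\langle p_i,q_i-q_{i+1}\rangle=2\|s\|_2^2\sum_{i=0}^{N-1}a_i\ge\frac{N^2}{8\omega^2}.
\]
Since $|a_i-a_{i-1}|\le1$ and $a_i+a_{i-1}\le N$, we have $\|p_i-p_{i-1}\|_2^2\le\frac1{12}+\frac{N^2}{4\omega^2}\le\frac18$. By Cauchy--Schwarz, the left side above is at most $(N/4)^{1/2}(2A)^{1/2}$. Thus $A\ge N^3/(32\omega^4)\ge2^{-11}N^3A_2$. Finally, $A_2>0$ because $A>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:memory}]
Take $\varphi_i,e_i,f_i$ from Theorem~\ref{thm:discrete}, and set $\theta:=1/(2N+2)$. Put $u_0:=-f_1$ and $u_i:=f_i-f_{i+1}$ for $i\ge1$, and define
\[
 \psi_i:=\theta u_i+\theta^2|u_i'|^2,\qquad H_i:=-\theta f_{i+1}'(x_i).
\]
Write $\eta_0:=0$ and $\eta_i:=f_i'(x_i)-f_i'(x_{i-1})$ for $i\ge1$. For $i\ge1$ the function $f_i$ is $N$-smooth, so it exceeds its tangent at $x_{i-1}$ by at least $\eta_i^2/(2N)$ at $x_i$. Hence
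\[
 \sum_i\theta u_i(x_i)+\sum_{i<N}H_i(x_{i+1}-x_i)\ge\frac\theta{2N}\sum_i\eta_i^2,\qquad\frac12|\Delta H_i|^2\le\theta^2|u_i'(x_i)|^2+\theta^2\eta_i^2.
\]
As $\theta\le1/(2N)$, it follows that $\sum_i\psi_i(x_i)+G(H)\ge0$.

To bound the cost, note that $e_i\ge u_i+A\mathbf1_{\{i=0\}}$ and that $u_i+\frac N2|\cdot|^2$ is convex. By \eqref{eq:static},
\[
 \varphi_i(x)-A\mathbf1_{\{i=0\}}\ge\sup_z\Bigl\{u_i(x)+u_i'(x)z-\frac{N+1}2z^2\Bigr\}=\frac{\psi_i(x)}\theta.
\]
The $\psi_i$ have at most quadratic growth, and their total cost is at most $-\theta A$. Thus $A_{\rm mem}\ge\theta A$.

For the example, let $N+1=2n$ and let $\xi$ be a fair sign. Let $\mu_i$ be the law of $X_i=\xi\mathbf1_{\{i<n\}}$. Example~\ref{ex:scale} gives $\hat\sigma_i=\frac12$ and $A=(N+1)/8$. For a memoryless strategy, $H_n$ is deterministic along $X$. Keeping only the impact cost at date $n$, we obtain
\[
 \E[G(H)]\le\E\Bigl[\xi\,\Delta H_n-\frac12|\Delta H_n|^2\Bigr]\le\frac12.
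\]
Hence $A_{\rm mem}\le\frac12=4A/(N+1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transpose}]
Identify $v\in L^2((0,1)^2)$ with the operator $Vh:=\int_0^1v(\cdot,u)h(u)\,du$. Let $\Cc$ be the closed convex cone of those $v$ with $V\Ic\subseteq\Ic$, and let $\Cc_0$ consist of its elements with integral zero. For $v\in\Cc_0$, the function $V1$ is constant and hence zero. Put $Jv(t,u):=-v(u,t)$.

\emph{Step 1: $2A(\pi)=\operatorname{dist}(q,\Cc)^2$ for every flow.} By \eqref{eq:quantile}, the quantile surface of a peacock lies in $\Cc$. Conversely, let $v\in\Cc$. Test with $\pm1$ and with $-\mathbf1_{(0,r)}$ for rational $r$. Off a null set of times, the primitives $\int_0^\cdot v(t,u)\,du$ are then nonincreasing in $t$ and have common endpoint values. The same holds for their greatest convex minorants, a device used for two marginals in \cite{ACJ20}. The derivatives $\hat v(t,\cdot)$ of these minorants therefore agree almost everywhere with the quantile surface of a peacock. They are the $L^2$ projections of $v(t,\cdot)$ onto $\Ic$, by the classical formula for isotonic regression. So $\|\hat v-q\|\le\|v-q\|$.

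\emph{Step 2: the polar cone is $\Cc^\circ=J\Cc_0$.} The cone $\Cc$ contains the constants and the products $h(t)g(u)$ with $h\in\Ic$ and $g\in-\Ic^\circ$. Testing $w\in\Cc^\circ$ against these and using the bipolar theorem for $\Ic$ gives $Jw\in\Cc_0$.

Conversely, let $v\in\Cc$ and $v'\in\Cc_0$. If $E_n$ averages over $n$ equal cells, then
\[
 -\langle v,Jv'\rangle=\lim_n\operatorname{tr}(E_nVE_nV'E_n).
\]
This operator annihilates constants and preserves nondecreasing step functions. In the basis $1,\mathbf1_{[1/n,1)},\dots,\mathbf1_{[(n-1)/n,1)}$, a step function is nondecreasing exactly when all coordinates but the first are nonnegative. The diagonal entries of the operator are therefore nonnegative, and $\langle v,Jv'\rangle\le0$.

\emph{Step 3.} The value $A$ is invariant under translations and reflections of the line, so we may assume that $q$ has integral zero. Write $q=v+w$ with orthogonal $v\in\Cc$ and $w\in\Cc^\circ$, by Moreau's decomposition. By Step~2, $v\in\Cc_0$, and $Jq=Jw+Jv$ is the corresponding decomposition of $Jq$. Since $q$ is nonincreasing in $t$, the function $Jq$ is almost everywhere the quantile surface of the reflection of $\pi^\top$. Step~1 gives $2A(\pi)+2A(\pi^\top)=\|w\|^2+\|v\|^2=\|q\|^2$.
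\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AC11} M. Agueh and G. Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.} 43, 2011.
\bibitem{ACJ20} A. Alfonsi, J. Corbetta and B. Jourdain. Sampling of probability measures in the convex order by Wasserstein projection. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 56, 2020.
\bibitem{AlC01} R. Almgren and N. Chriss. Optimal execution of portfolio transactions. \emph{J. Risk} 3, 2001.
\bibitem{BBP19} J. Backhoff-Veraguas, M. Beiglb\"ock and G. Pammer. Existence, duality, and cyclical monotonicity for weak transport costs. \emph{Calc. Var. Partial Differential Equations} 58, 2019.
\bibitem{BDHN} E. Bayraktar, S. Deng, D. Huang and D. Norgilas. Price-impact martingale optimal transport. arXiv:2611.17247.
\bibitem{BDHN2} E. Bayraktar, S. Deng, D. Huang and D. Norgilas. A coupled Brenier--Strassen theorem for martingale transport with price impact. arXiv:2612.50578.
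\bibitem{BHP13} M. Beiglb\"ock, P. Henry-Labord\`ere and F. Penkner. Model-independent bounds for option prices: a mass transport approach. \emph{Finance Stoch.} 17, 2013.
\bibitem{BN14} M. Beiglb\"ock and M. Nutz. Martingale inequalities and deterministic counterparts. \emph{Electron. J. Probab.} 19, 2014.
\bibitem{Br73} H. Br\'ezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem{DS13} Y. Dolinsky and H. M. Soner. Duality and convergence for binomial markets with friction. \emph{Finance Stoch.} 17, 2013.
\bibitem{GHT14} A. Galichon, P. Henry-Labord\`ere and N. Touzi. A stochastic control approach to no-arbitrage bounds given marginals, with an application to lookback options. \emph{Ann. Appl. Probab.} 24, 2014.
\bibitem{GG19} S. Gerhold and I. C. G\"ul\"um. Peacocks nearby: approximating sequences of measures. \emph{Stochastic Process. Appl.} 129, 2019.
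\bibitem{GJ20} N. Gozlan and N. Juillet. On a mixture of Brenier and Strassen theorems. \emph{Proc. Lond. Math. Soc.} 120, 2020.
\bibitem{GR15} P. Guasoni and M. R\'asonyi. Hedging, arbitrage and optimality with superlinear frictions. \emph{Ann. Appl. Probab.} 25, 2015.
\bibitem{HR13} F. Hirsch and B. Roynette. On $\R^d$-valued peacocks. \emph{ESAIM Probab. Stat.} 17, 2013.
\bibitem{Ke72} H. G. Kellerer. Markov-Komposition und eine Anwendung auf Martingale. \emph{Math. Ann.} 198, 1972.
\bibitem{KR24} Y.-H. Kim and Y. L. Ruan. Backward and forward Wasserstein projections in stochastic order. \emph{J. Funct. Anal.} 286, 2024.
\bibitem{Ko67} J. Koml\'os. A generalization of a problem of Steinhaus. \emph{Acta Math. Acad. Sci. Hungar.} 18, 1967.
\bibitem{Pa13} B. Pass. Optimal transportation with infinitely many marginals. \emph{J. Funct. Anal.} 264, 2013.
\bibitem{Ro70} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
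\bibitem{St65} V. Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36, 1965.
\end{thebibliography}

\end{document}
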